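# Tight mixing time and ℓ_p bounds for Oblivious routing by electrical flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Harmonic, the oblivious algorithm that sends each commodity along its electrical flow, on connected, simple, unweighted graphs with at most $n$ vertices, at most $m$ edges and mixing time at most $T$. We determine its worst competitive ratio on this class in every $\ell_p$ norm, up to a constant factor independent of $n,m,T$ and $p$. Let $M=\min(m,n^{4/3})$ and $\tau=\min(T,M)$. For the performance index $\pi$, the supremum of these ratios over $p$, we obtain
$$\pi(\mathrm{Harmonic})\le 8\min\Big(T,\sqrt{\tau\,(1+\ln(M/\tau))}\Big).$$
This improves the bound $\min(\sqrt m,O(T))$ of Lawler and Narayanan. Each class also contains a graph on which every oblivious algorithm has an index of at least this order.

Two further estimates enter the proof. Harmonic is $2\ln k$-competitive in $\ell_2$ on every demand with $k$ terminals, whatever the size of the graph. Also, a unit electrical flow has length $O(n)$ even when each edge is weighted by the degrees of its endpoints.

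## 1 Introduction

An oblivious routing scheme fixes a unit flow for every pair of vertices of a network before any demand is known. When the demands arrive, these flows are scaled and their loads are added. The competitive ratio is the largest factor by which the resulting cost can exceed that of the best routing of the same demands. We measure cost by an $\ell_p$ norm of the edge loads, so $p=1$ is total length and $p=\infty$ is congestion.

For a norm fixed in advance, a ratio of $O(\log n)$ is attainable on every undirected graph. This is due to Räcke [13] for congestion and to Englert and Räcke [2] for general $p$. Goranci, Henzinger, Räcke and Sricharan [5] recently attained it with electrical flows, using resistances chosen according to $p$. Lawler and Narayanan [8] considered one scheme for all norms at once. They proved that Harmonic, the electrical routing with unit resistances, has ratio at most $\min(\sqrt m,O(T_{mix}))$ for every $p$. They also gave graphs on which every scheme loses $\Omega(\sqrt m)$ in some norm.

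Other bounds for Harmonic use the conductance $\Phi$. The bound $O(\Phi^{-2}\log n)$ of Kelner and Maymounkov [7] was improved to $O(\Phi^{-1}\log n)$ by Florescu, Kyng, Probst Gutenberg and Sachdeva [4]. For $p=2$, the localization theorem of Schild, Rao and Srivastava [14] gives $O(\log^2n)$ on all graphs, and Gurel-Gurevich, Nachmias and Sachdeva [6] reduced this to $2\ln n$. Together, [4] and [6] give the ratio
$$O\big(\Phi^{-|1-2/p|}\log n\big), \tag{1.1}$$
and [4] has matching examples for $\Phi\ge n^{-1/3}$.

We return to the parameters of [8], size and mixing time, and find the correct order of the worst ratio for all their values and all $p$.

## 2 Our results

All graphs are connected, simple and unweighted. Write $\kappa_p(\mathcal A)$ for the competitive ratio of an oblivious algorithm $\mathcal A$ in $\ell_p$, and $\pi(\mathcal A)=\sup_p\kappa_p(\mathcal A)$ for its performance index.

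For $n,m\ge3$ and $2\le T\le\infty$, let $\mathcal G(n,m,T)$ be the class of graphs with at most $n$ vertices, at most $m$ edges and $T_{mix}\le T$. It always contains the triangle. For $p\in[1,\infty]$ put
$$M=\min(m,n^{4/3}),\qquad \tau=\min(T,M),\qquad \alpha=\Big|\frac1p-\frac12\Big|,$$
and, with $1/0=\infty$,
$$\sigma_p=\max\Big(1+\ln\frac M\tau,\ \min\Big(\frac1{2\alpha},\,1+\ln M\Big)\Big),\qquad B_p=\min\big(T,\ \tau^{\alpha}\sigma_p^{1-\alpha}\big).$$
Note that $1\le\sigma_1=1+\ln(M/\tau)\le\sigma_p\le1+\ln M$.

**Theorem 2.1.** *On every $G\in\mathcal G(n,m,T)$,*
$$\pi(\mathrm{Harmonic})\le 8B_1=8\min\Big(T,\sqrt{\tau\,(1+\ln(M/\tau))}\Big),$$
*and $\kappa_p(\mathrm{Harmonic})\le80B_p$ for every $p\in[1,\infty]$.*

In particular,
$$\pi(\mathrm{Harmonic})=O\Big(\min\big(T_{mix},\ \sqrt{T_{mix}\log n},\ \sqrt m,\ n^{2/3}\big)\Big).$$
This improves the mixing term of [8] when $T_{mix}\gg\log n$, and the size term when $m\gg n^{4/3}$. With no assumption on mixing, $B_p$ has order $M^\alpha\min(1/\alpha,\ln M)$, so no logarithm remains for fixed $p\ne2$.

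The theorem also holds with the mixing time of the lazy walk (Remark 2). That time is $O(\Phi^{-2}\log n)$ [9], so the theorem implies (1.1). The gain can be polynomial. For example, join two bounded-degree expanders on $n/2$ vertices by a matching of about $\sqrt n$ edges. The bounds on the index from [4, 7, 8] are all $\Omega(\sqrt n)$. The lazy mixing time is $O(\sqrt n\log n)$, so ours is $O(n^{1/4}\log n)$.

The proof of Theorem 2.1 uses the following result. A *terminal* is a vertex that is the source or target of a nonzero demand.

**Theorem 2.2.** *On any graph, and for any demand with at most $k$ terminals, $k\ge2$, the $\ell_2$ cost of Harmonic is at most $2\ln k$ times the optimum.*

The case $k=n$ is the bound of [6], whose heat kernel and entropy method we use. The added step is to run the heat flow on the terminals alone, after moving the weights of all edges to the terminals by harmonic measure. Moitra [11] obtained ratios polylogarithmic in $k$ for congestion, with a scheme built for the given terminal set. Harmonic does not depend on that set.

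**Theorem 2.3.** *There is a universal $c>0$ such that the following hold for all $n,m\ge3$ and $2\le T\le\infty$.*

1. *For each $p\in[1,\infty]$, some $G\in\mathcal G(n,m,T)$ has $\kappa_p(\mathrm{Harmonic})\ge cB_p$.*
2. *Some $G\in\mathcal G(n,m,T)$ has $\pi(\mathcal A)\ge cB_1$ for every oblivious algorithm $\mathcal A$.*

Thus Theorem 2.1 is tight throughout its range. Moreover, on each class $\mathcal G(n,m,T)$, the worst-case index of Harmonic is within a constant factor of the best possible.

## 3 Definitions and Preliminaries

We mostly use the notation of [8]. Orient the edges of $G=(V,E)$ arbitrarily. The gradient of $\phi:V\to\mathbb R$ on $e=(u,v)$ is $\nabla\phi(e)=\phi(u)-\phi(v)$. The divergence $\operatorname{div}g$ of a flow $g:E\to\mathbb R$ is its net outflow at each vertex, so
$$\langle g,\nabla\phi\rangle=\langle\operatorname{div}g,\phi\rangle. \tag{3.1}$$
The Laplacian $L=\operatorname{div}\nabla$ is positive semidefinite. A unit flow from $i$ to $j$ is a flow with divergence $\delta_i-\delta_j$.

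A demand is a family $D=\langle d_{ij}\rangle_{i\ne j}$ of nonnegative numbers. A multi-flow $f=\langle f_{ij}\rangle$ routes $D$, written $f\searrow D$, if $\operatorname{div}f_{ij}=d_{ij}(\delta_i-\delta_j)$ for all $i\ne j$. Its traffic is $t_f(e)=\sum_{i,j}|f_{ij}(e)|$.

**Definition 1.** An oblivious algorithm $\mathcal A$ is a family of unit flows $a_{ij}$ from $i$ to $j$. It routes $D$ by $D\cdot a=\langle d_{ij}a_{ij}\rangle$, and
$$\kappa_p(\mathcal A)=\sup_{D\ne0}\ \sup_{f\searrow D}\frac{\|t_{D\cdot a}\|_p}{\|t_f\|_p}.$$

**Definition 2.** Harmonic uses the flows $h_{ij}=\nabla\phi_{ij}$, where $L\phi_{ij}=\delta_i-\delta_j$. For an edge $e=(i,j)$ we write $h_e=h_{ij}$.

**Definition 3. (Hitting and mixing times)** Let $W_0,W_1,\dots$ be simple random walk, $\rho_v^{(t)}$ the law of $W_t$ when $W_0=v$, and $\tilde\pi(v)=\deg(v)/(2|E|)$. Set $H_S=\min\{t\ge0:W_t\in S\}$ and
$$T_{mix}=\inf\big\{t:\ \max_v\|\rho_v^{(t)}-\tilde\pi\|_1\le\tfrac12\big\}.$$

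### 3.1 Interpolation Theorems

We use the following cases of the Riesz–Thorin theorem [15].

**Theorem 3.1. (Riesz–Thorin)** *Let $A$ be a matrix with nonnegative entries. Then $\|A\|_{p\to p}\le\max(\|A\|_{1\to1},\|A\|_{\infty\to\infty})$ for all $p\in[1,\infty]$. For $1\le p\le2$ and $\alpha=1/p-1/2$,*
$$\|A\|_{p\to p}\le\|A\|_{1\to1}^{2\alpha}\,\|A\|_{2\to2}^{1-2\alpha}.$$

### 3.2 Some facts about electrical flows

The effective resistance $\operatorname{Res}(i,j)=\|h_{ij}\|_2^2$ is a metric. By Thomson's principle it is the least energy $\|g\|_2^2$ of a unit flow $g$ from $i$ to $j$ (see [1, 9]). By (3.1) and Cauchy–Schwarz, every $F:V\to\mathbb R$ satisfies
$$(F(i)-F(j))^2\le\operatorname{Res}(i,j)\,\|\nabla F\|_2^2. \tag{3.2}$$

**Fact 3.1.** *For all edges $e,e'$ we have $h_e(e')=h_{e'}(e)$ and $h_e(e)=\|h_e\|_2^2\le1$.*

Indeed, (3.1) gives $h_e(e')=\langle h_e,h_{e'}\rangle$, and $h_e(e)\le\|h_e\|_2$.

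**Fact 3.2.** *If $\operatorname{div}g=d(\delta_i-\delta_j)$, then $\sum_eg(e)h_e=d\,h_{ij}$.*

The two sides are gradients with the same divergence, so they agree.

## 4 Using Interpolation to derive tight bounds

*Proof of Theorem 2.1.* Propositions 4.1 and 4.3 give the bound on $\pi$, and hence $\kappa_p\le8T$ for all $p$. Propositions 4.1 and 4.2 give $\kappa_p\le80\tau^\alpha\sigma_p^{1-\alpha}$. ∎

Let $R$ be the $E\times E$ matrix with entries $R(e',e)=|h_e(e')|$. The first proposition is known [8, 7, 4], and we include its short proof.

**Proposition 4.1.** *We have $\kappa_p(\mathrm{Harmonic})=\|R\|_{p\to p}$, and this value is the same for conjugate exponents. Moreover, $\pi(\mathrm{Harmonic})=\|R\|_{1\to1}=\max_e\|h_e\|_1$.*

*Proof.* If $f\searrow D$, then Fact 3.2 gives $t_{D\cdot h}\le Rt_f$ in every coordinate. Conversely, given $x\ge0$, place a demand $x(e)$ between the ends of each edge $e$. Direct routing has traffic $x$, and Harmonic has traffic $Rx$. Since $R$ is nonnegative, this proves the first claim. By Fact 3.1, $R$ is symmetric, so the other claims follow from duality and Theorem 3.1. ∎

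**Remark 1.** By [8, Remark 1], the ratio of Harmonic in any norm invariant under permutations and sign changes of the coordinates is at most $\kappa_1$. The bound $8B_1$ therefore holds for all such norms.

**Proposition 4.2.** *On $\mathcal G(n,m,T)$ we have $\|R\|_{p\to p}\le80\,\tau^\alpha\sigma_p^{1-\alpha}$.*

*Proof.* We may assume $p\le2$. Write $\sigma=\sigma_p$. We need three estimates, each proved below without using this proposition.

(a) $\|R\|_{1\to1}\le8\sqrt{\tau\sigma}$. This follows from Proposition 4.3.

(b) For each $\lambda\ge1$ there is a set $E_\lambda$ of at most $\lambda M$ edges such that the rows of $R$ outside $E_\lambda$ form a matrix of $\ell_1\to\ell_1$ norm at most $3\sqrt M/\lambda$. This is Lemma 4.4.

(c) The columns of $R$ in a nonempty set $A\subseteq E$ form a matrix of $\ell_2\to\ell_2$ norm at most $2\ln(2|A|)$. This is Theorem 2.2, applied to demands placed across the edges of $A$.

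Suppose first that $\sigma=1+\ln M$. Since $|V|\le M+1$, Theorem 2.2 gives $\|R\|_{2\to2}\le2\sigma$. Interpolating this with (a) proves the claim.

Otherwise the definition of $\sigma_p$ gives $2\alpha\sigma\ge1$. Let $x\ge0$ with $\|x\|_p=1$, and rank the edges $1,2,\dots$ in nonincreasing order of $x$. For $j\ge0$, let $A_j$ be the set of edges with rank in $[\mathrm e^{3j\sigma},\mathrm e^{3(j+1)\sigma})$, and let $x_j=x\mathbf 1_{A_j}$. By (c), the columns in $A_j$ have $\ell_2\to\ell_2$ norm at most $8(j+1)\sigma$. The coordinate of rank $a$ is at most $a^{-1/p}$, so
$$\|x_j\|_2^2\le\|x_j\|_\infty^{2-p}\,\|x\|_p^p\le\mathrm e^{-6j\sigma\alpha}.$$

For $j=0$, interpolation on the columns in $A_0$ gives
$$\|Rx_0\|_p\le(8\sqrt{\tau\sigma})^{2\alpha}(8\sigma)^{1-2\alpha}=8\tau^\alpha\sigma^{1-\alpha}.$$

For $j\ge1$, take $\lambda=\mathrm e^{j\sigma}$ in (b). On $E_\lambda$, Hölder's inequality gives
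$$\|\mathbf 1_{E_\lambda}Rx_j\|_p\le(\lambda M)^\alpha\|Rx_j\|_2\le8(j+1)\sigma\,(M\mathrm e^{-2j\sigma})^\alpha.$$
Interpolation on the submatrix with rows outside $E_\lambda$ and columns in $A_j$ gives
$$\|\mathbf 1_{E\setminus E_\lambda}Rx_j\|_p\le\Big(\frac{3\sqrt M}{\lambda}\Big)^{2\alpha}\big(8(j+1)\sigma\big)^{1-2\alpha}\le8(j+1)\sigma\,(M\mathrm e^{-2j\sigma})^\alpha.$$

Now $M\le\tau\mathrm e^\sigma$ and $\sigma\le\mathrm e^\sigma$, so $M\mathrm e^{-2\sigma}\le\tau/\sigma$. Since $2\alpha\sigma\ge1$, it follows that
$$(M\mathrm e^{-2j\sigma})^\alpha\le(\tau/\sigma)^\alpha\,\mathrm e^{-(j-1)}.$$
Summing over the blocks,
$$\|Rx\|_p\le\Big(8+16\sum_{j\ge1}(j+1)\mathrm e^{-(j-1)}\Big)\tau^\alpha\sigma^{1-\alpha}\le80\,\tau^\alpha\sigma^{1-\alpha}.\qquad∎$$

### 4.1 Bounding π(Harmonic) by mixing times and degrees

Throughout this subsection $G\in\mathcal G(n,m,T)$.

**Proposition 4.3.** *Every edge $e$ satisfies $\|h_e\|_1\le8\min(T,\sqrt{\tau\sigma_1})$.*

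We prove four lemmas first. Fix $i\ne j$. Add a constant to $\phi=\phi_{ij}$ so that $\{\phi\le0\}$ and $\{\phi\ge0\}$ both have stationary measure at least $1/2$. The first lemma is from [8, Lemmas 4.4 and 4.5].

**Lemma 4.1.** $\sum_v\deg(v)|\phi(v)|\le8T$.

*Proof.* Assume $T<\infty$. Let $S=\{\phi\le0\}$ and $F(v)=\mathbb E^vH_S$. From any starting point, the walk is in $S$ after $T_{mix}$ steps with probability at least $1/4$. Hence $F\le4T$.

Both $F$ and $\phi_+=\max(\phi,0)$ vanish on $S$. Outside $S$ we have $LF=\deg$ and $L\phi_+\le L\phi$. Therefore
$$\sum_v\deg(v)\phi_+(v)=\langle LF,\phi_+\rangle=\langle F,L\phi_+\rangle\le\langle F,L\phi\rangle\le F(i)\le4T.$$
The same argument applies to $-\phi$. ∎

To gain a square root we test the equation for $\phi$ against a logarithm of $\phi$, a device familiar from Moser's proof of the Harnack inequality [12].

**Lemma 4.2.** *If $T<\infty$ and $e=(i,j)$ is an edge, then for every $A\subseteq E$,*
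$$\sum_{e'\in A}|h_e(e')|\le4\sqrt{T\ln\Big(1+\frac{|A|}{8T}\Big)}.$$

*Proof.* Assume $A\neq\emptyset$. Put $\epsilon=4T/|A|$ and $\psi(s)=\operatorname{sign}(s)\ln(1+|s|/\epsilon)$, so that $\psi'(s)=1/(\epsilon+|s|)$. For $a<b$, Cauchy–Schwarz and the convexity of $|s|$ give
$$(b-a)^2\le\int_a^b(\epsilon+|s|)\,ds\int_a^b\psi'(s)\,ds\le\Big(\epsilon+\frac{|a|+|b|}2\Big)(b-a)\big(\psi(b)-\psi(a)\big).$$
Apply this to the values of $\phi$ at the ends of each edge of $A$, and use Cauchy–Schwarz again. Since $\nabla\phi\cdot\nabla\psi(\phi)\ge0$ on every edge,
$$\Big(\sum_{e'\in A}|h_e(e')|\Big)^2\le\Big(\epsilon|A|+\frac12\sum_v\deg(v)|\phi(v)|\Big)\,\langle\nabla\phi,\nabla\psi(\phi)\rangle.$$

The first factor is at most $8T$ by Lemma 4.1. The second equals $\psi(\phi(i))-\psi(\phi(j))$ by (3.1). By Fact 3.1, this is the integral of $\psi'$ over an interval of length at most $1$. It is therefore at most $2\psi(1/2)=2\ln(1+|A|/(8T))$. ∎

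The degrees along a shortest path sum to $O(n)$. The next lemma is the analogue for electrical flows.

**Lemma 4.3.** $\displaystyle\sum_{e=(u,v)\in E}(\deg u+\deg v)\,|h_{ij}(e)|\le10n$.

*Proof.* List the vertices in nonincreasing order of $\phi$. Let $\operatorname{span}(e)$ be the distance in the list between the ends of $e$. Every edge carries a nonnegative current from its earlier end to its later end. The total current leaving any initial segment is at most $1$. Summing over these segments gives
$$\sum_e\operatorname{span}(e)\,|h_{ij}(e)|\le n.$$

Suppose $v$ has $d^+(v)$ later neighbors and sends them total current $o(v)$. In list order, the $a$-th of these edges has span at least $a$, and the currents on them are nondecreasing in $a$. By Chebyshev's sum inequality, these edges contribute at least $d^+(v)o(v)/2$ to the last display. Thus $\sum_vd^+(v)o(v)\le2n$.

In the same way $\sum_vd^-(v)\iota(v)\le2n$, where $\iota(v)$ is the current that $v$ receives from its $d^-(v)$ earlier neighbors. Hence
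$$\sum_v\deg(v)\min(o(v),\iota(v))\le4n.$$
Finally, $o+\iota=2\min(o,\iota)+\delta_i+\delta_j$. The sum in the lemma is therefore
$$\sum_v\deg(v)\big(o(v)+\iota(v)\big)\le8n+\deg i+\deg j\le10n.\qquad∎$$

**Lemma 4.4.** *For each $\lambda\ge1$ there is a set $E_\lambda$ of at most $\lambda M$ edges such that $\sum_{e\notin E_\lambda}|h_{ij}(e)|\le3\sqrt M/\lambda$ for all $i\ne j$ simultaneously.*

*Proof.* If $M=m$, take $E_\lambda=E$. Otherwise $M=n^{4/3}$, and we take the edges $(u,v)$ with $\deg u+\deg v\le4\lambda n^{1/3}$. Each of them satisfies
$$\frac1{\deg u}+\frac1{\deg v}\ge\frac1{\lambda n^{1/3}}.$$
The left side sums to $|V|$ over all edges, so $|E_\lambda|\le\lambda n^{4/3}$. By Lemma 4.3, the remaining edges carry at most $10n/(4\lambda n^{1/3})\le3\sqrt M/\lambda$ in total. ∎

*Proof of Proposition 4.3.* Let $e=(i,j)$. Lemma 4.1 gives $\|h_e\|_1\le\sum_v\deg(v)|\phi(v)|\le8T$.

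If $T>M$, then $\tau\sigma_1=M$. Lemma 4.4 with $\lambda=1$ and Fact 3.1 give
$$\|h_e\|_1\le\sqrt M\,\|h_e\|_2+3\sqrt M\le4\sqrt M.$$

If $T\le M$, take $\lambda=\sqrt{M/T}$ and apply Lemma 4.2 to $E_\lambda$. Then
$$\|h_e\|_1\le4\sqrt{T\ln\big(1+\tfrac18(M/T)^{3/2}\big)}+3\sqrt T\le\big(4\sqrt{3/2}+3\big)\sqrt{T\sigma_1}\le8\sqrt{T\sigma_1}.\qquad∎$$

## 5 Random walks and $\kappa_p$(Harmonic)

### 5.1 Random walk on the terminals

*Proof of Theorem 2.2.* Let $K$ be the terminal set of a nonzero demand $D$, and let $f\searrow D$. Scale so that $x=t_f$ has $\|x\|_2=1$. It suffices to prove $\langle y,t_{D\cdot h}\rangle\le2\ln|K|$ for every strictly positive $y\in\mathbb R^E$ with $\|y\|_2=1$.

Let $\omega(v,z)=\mathbb P^v\{W_{H_K}=z\}$. The harmonic extension of $a\in\mathbb R^K$ is $\hat a(v)=\sum_{z\in K}\omega(v,z)a(z)$. The function $L\hat a$ vanishes outside $K$, and we write $L_Ka$ for its restriction to $K$. (Thus $L_K$ is the Schur complement of $L$.) By (3.1),
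$$\langle\nabla\hat a,\nabla F\rangle=\langle L_Ka,F|_K\rangle\qquad\text{for every }F:V\to\mathbb R. \tag{5.1}$$
Hence $L_K$ is symmetric and positive semidefinite, and its kernel consists of the constants. For $z\ne z'$ we have $L_K(z,z')=-\sum_{v\sim z}\omega(v,z')\le0$. So $L_K$ is the Laplacian of a connected weighted graph on $K$.

Define strictly positive probability measures on $V$ and on $K$ by
$$\nu(v)=\frac14\sum_{e\ni v}\big(x(e)^2+y(e)^2\big),\qquad\mu(z)=\sum_v\nu(v)\,\omega(v,z).$$
Put $\Lambda=\operatorname{diag}(\mu)$ and $Q_t=\exp(-t\Lambda^{-1}L_K)\Lambda^{-1}$. This is the transition density, relative to $\mu$, of an irreducible reversible walk on $K$ in continuous time. So $Q_t$ is symmetric, has positive entries for $t>0$, and converges exponentially fast to the all-ones matrix. Also,
$$Q_t\mu=\mathbf 1,\qquad Q_t\Lambda Q_t=Q_{2t},\qquad\Lambda\frac{d}{dt}Q_t=-L_KQ_t.$$
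Let $U_t^z$ be the harmonic extension of $Q_t\delta_z$. It is positive for $t>0$, and the definition of $\mu$ gives
$$\sum_v\nu(v)U_t^z(v)=\sum_{z'\in K}\mu(z')Q_t(z',z)=1. \tag{5.2}$$

For $i,j\in K$, the vector $a=\int_0^\infty Q_t(\delta_i-\delta_j)\,dt$ satisfies $L_Ka=\delta_i-\delta_j$. Hence $h_{ij}=\nabla\hat a$. Using $Q_{2t}=Q_t\Lambda Q_t$, we obtain
$$h_{ij}=2\int_0^\infty\sum_{z\in K}\mu(z)\big(U_t^z(i)-U_t^z(j)\big)\nabla U_t^z\,dt.$$
For any $U:V\to\mathbb R$, (3.1) gives
$$\sum_{i,j}d_{ij}|U(i)-U(j)|=\sum_{i,j}|\langle f_{ij},\nabla U\rangle|\le\langle x,|\nabla U|\rangle.$$
Consequently
$$\langle y,t_{D\cdot h}\rangle\le\int_0^\infty\sum_{z\in K}\mu(z)\cdot2\,\langle x,|\nabla U_t^z|\rangle\,\langle y,|\nabla U_t^z|\rangle\,dt. \tag{5.3}$$

Fix $z$ and $t>0$, and write $U=U_t^z$ and $I_t^z=\langle\nabla U,\nabla\ln U\rangle$. The logarithmic mean is at most the arithmetic mean, so $(b-b')^2\le\frac{b+b'}2(b-b')(\ln b-\ln b')$ for $b,b'>0$. By Cauchy–Schwarz,
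$$\langle x,|\nabla U|\rangle^2\le I_t^z\sum_{e=(u,v)}x(e)^2\,\frac{U(u)+U(v)}2,$$
and the same holds for $y$. Adding the two inequalities and using (5.2),
$$2\,\langle x,|\nabla U|\rangle\,\langle y,|\nabla U|\rangle\le2I_t^z\sum_v\nu(v)U(v)=2I_t^z. \tag{5.4}$$

By (5.1) with $F=\ln U$, and because the sum in (5.2) does not depend on $t$,
$$I_t^z=-\frac d{dt}\sum_{z'\in K}\mu(z')\,Q_t(z',z)\ln Q_t(z',z).$$
The sum on the right tends to $\ln(1/\mu(z))$ as $t\to0$ and to $0$ as $t\to\infty$. Now (5.3) and (5.4) give
$$\langle y,t_{D\cdot h}\rangle\le2\sum_{z\in K}\mu(z)\ln\frac1{\mu(z)}\le2\ln|K|.\qquad∎$$

### 5.2 Random walk on thickened expanders

The examples in [8] and [4] place short edges in parallel with long routes of large capacity, and those in [4] arrange the routes along an expander. We use the same idea. To save vertices we build the routes from complete bipartite layers, which also underlie the exponent $2/3$ for unit capacity flows in Even and Tarjan [3].

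**Proposition 5.1.** *There is a universal $C\ge1$ such that for all real $\beta,s\ge1$ there are graphs $G_1$ and $G_2$, each satisfying*
$$\max(|E|,|V|^{4/3})\le\beta\,\mathrm e^{Cs},\qquad T_{mix}\le C\beta s,$$
*with the following properties. On $G_1$, $\kappa_p(\mathrm{Harmonic})\ge\beta^\alpha s/C$ for every $p$. On $G_2$, $\pi(\mathcal A)\ge\beta^{1/2}s/C$ for every oblivious $\mathcal A$.*

*Proof.* For each prime $q\equiv1\pmod{52}$, Lubotzky, Phillips and Sarnak [10] construct a $14$-regular graph $X$ on $N=q(q^2-1)/2$ vertices. Its girth is at least $2\log_{13}q$, and its second adjacency eigenvalue is at most $2\sqrt{13}$. Take the least such $q\ge13^{2s}$. Then the girth is at least $4s$, and $N=\mathrm e^{O(s)}$ by the prime number theorem for arithmetic progressions.

Let $J$ be a maximal matching of $X$. The unmatched vertices form an independent set in a regular graph, so $|J|\ge N/4$. The Laplacian of a matching has norm $2$. Hence the second smallest Laplacian eigenvalue of $X-J$ is at least $12-2\sqrt{13}>4$.

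Put $r=\lceil\sqrt\beta\rceil$. Let $Y$ be obtained from $X-J$ by replacing each edge with a path of $r$ edges. Put $w=\lceil4\sqrt r\rceil$ for $G_1$, and $w=\lceil4\sqrt{rs}\rceil$ for $G_2$. In both cases the graph $G$ has vertex set $V(Y)\times\{1,\dots,w\}$, and we call $\{a\}\times\{1,\dots,w\}$ the *fiber* of $a$. The edges of $G$ are:

- a clique on each fiber;
- a complete bipartite graph between the fibers of any two adjacent vertices of $Y$;
- for each $\{a,b\}\in J$, one *shortcut* joining $(a,1)$ to $(b,1)$.

We have $w\ge4$ and $r\le w^2\le25rs$, and all degrees are at most $15w$. So $|V|\le7Nrw$ and $|E|\le53Nrw^2$, which gives the size bound.

**Claim 1.** *All effective resistances in $G$ are at most $2$, and $h_e(e)\le1/2$ for every shortcut $e$.*

*Proof of Claim 1.* The eigenvalue bound shows that resistances in $X-J$ are at most $1/2$. So resistances in $Y$ are at most $r/2$ between vertices of $X$, and at most $3r/2$ in general.

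A unit flow in $Y$ from $a$ to $b$ lifts to a unit flow between any chosen vertices of their fibers. Spread it evenly over the first clique, divide it evenly over each bipartite layer, and collect it in the last clique. The lift avoids the shortcuts. If the original energy is $\mathcal E$, the lift has energy at most $\mathcal E/w^2+2/w$.

Vertices in one fiber are adjacent, so the first assertion follows. The ends of a shortcut $e$ have resistance at most $1$ in $G-e$. Adding $e$ in parallel makes it at most $1/2$. ∎

**Claim 2.** $T_{mix}=O(r^2s)$.

*Proof of Claim 2.* Let $F:V\to\mathbb R$ and $\mathcal E=\|\nabla F\|_2^2$. Let $\bar F(a)$ be the average of $F$ on the fiber of $a$, and let $\mathcal E_Y=\|\nabla\bar F\|_2^2$, computed in $Y$. The cliques and the bipartite layers give, respectively,
$$\sum_{a,i}\big(F(a,i)-\bar F(a)\big)^2\le\frac{\mathcal E}w,\qquad\mathcal E_Y\le\frac{\mathcal E}{w^2}.$$
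Let $\xi$ be the average of $\bar F$ over $V(X)$. The eigenvalue bound for $X-J$ and Cauchy–Schwarz along the subdivided edges give
$$\sum_{a\in V(X)}(\bar F(a)-\xi)^2\le r\mathcal E_Y/4.$$

Assign each subdivision vertex $a$ to an end $a^*$ of its path, and put $a^*=a$ on $V(X)$. Each vertex of $X$ is used at most $14r$ times, and $\sum_a(\bar F(a)-\bar F(a^*))^2\le r^2\mathcal E_Y$. Thus $\sum_{a\in V(Y)}(\bar F(a)-\xi)^2\le9r^2\mathcal E_Y$, and
$$\sum_v\deg(v)(F(v)-\xi)^2\le15w\Big(\frac{\mathcal E}w+9wr^2\mathcal E_Y\Big)\le150r^2\mathcal E.$$
The cliques also give
$$\sum_{(u,v)\in E}(F(u)+F(v))^2\ge(w-2)\sum_vF(v)^2\ge\frac1{30}\sum_v\deg(v)F(v)^2.$$

So every eigenvalue $\theta\ne1$ of the walk lies in $[-\frac{29}{30},\,1-\frac1{150r^2}]$. With $\gamma=1-|\theta|$, we obtain for all integers $t\ge1$
$$(1-\theta)\theta^{2t}\le60\gamma\,\mathrm e^{-2\gamma t}\le\frac{60}t\,\mathrm e^{-t/(150r^2)}. \tag{5.5}$$

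Let $\chi_l$ be the nonconstant members of an orthonormal eigenbasis of $L^2(\tilde\pi)$, with eigenvalues $\theta_l$. Fix $v$, and now take
$$F=\sum_l\frac{\chi_l(v)}{1-\theta_l}\,\chi_l,\qquad Z=F(v)=\sum_l\frac{\chi_l(v)^2}{1-\theta_l}.$$
Then $\|\nabla F\|_2^2=2|E|Z$. Since $F$ has mean zero, it is nonpositive somewhere. Claim 1 and (3.2) therefore give $Z^2\le4|E|Z$, so $Z\le4|E|$. By Cauchy–Schwarz and (5.5),
$$\|\rho_v^{(t)}-\tilde\pi\|_1^2\le\sum_l\theta_l^{2t}\chi_l(v)^2\le\frac{240|E|}t\,\mathrm e^{-t/(150r^2)}.$$
As $|E|\le r^2\mathrm e^{O(s)}$, this is at most $1/4$ for some $t=O(r^2s)$. ∎

**Claim 3.** *Let $e$ be the shortcut of $\{a,b\}\in J$, and let $g$ be a unit flow from a vertex in the fiber of $a$ to a vertex in the fiber of $b$. If $|g(e)|\le1/2$, then $\|g\|_1\ge rs$.*

*Proof of Claim 3.* A path between these fibers in $G-e$ projects to a walk from $a$ to $b$ in $Y\cup J$ that avoids the edge $\{a,b\}$. Erase its loops and add that edge. The result is a subdivided cycle of $X$. This cycle of $X$ has at least $4s$ edges, and at most half of them are in $J$. So the original path has at least $2rs$ edges.

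Let $F$ be the distance in $G-e$ to the fiber of $b$, truncated at $2rs$. By (3.1),
$$2rs=\langle g,\nabla F\rangle\le2rs\,|g(e)|+\|g\|_1.\qquad∎$$

We can now bound the ratios on $G_1$. Here $w^2\le25r$, so $|E|\le5300r^2|J|$. Let $x$ be the indicator of the shortcuts. Claims 1 and 3 give $\|Rx\|_1\ge|J|rs$. For $p\le2$, Hölder's inequality yields
$$\frac{\|Rx\|_p}{\|x\|_p}\ge rs\Big(\frac{|J|}{|E|}\Big)^{1/2-\alpha}\ge\frac{r^{2\alpha}s}{73}.$$
By Proposition 4.1, this bounds $\kappa_p$ from below for $p$ and for its conjugate.

On $G_2$, fix a shortcut $e$ belonging to $\{a,b\}\in J$, and consider the $w^2$ pairs $((a,i),(b,j))$. Each pair is at distance at most $3$. If $\mathcal A$ puts load at most $1/2$ on $e$ for one of these pairs, then $\kappa_1(\mathcal A)\ge rs/3$ by Claim 3.

Otherwise, give all $w^2$ pairs unit demand. Then $\mathcal A$ puts load at least $w^2/2$ on $e$. For comparison, take a simple path $a=a_0,a_1,\dots,a_l=b$ in $Y$, and route the pair $(i,j)$ through
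$$(a_0,i),\ (a_1,j),\ (a_2,i),\ \dots,$$
ending with a clique edge in the fiber of $b$ if needed. Each bipartite edge is used at most once and each clique edge at most twice. Hence $\kappa_\infty(\mathcal A)\ge w^2/4\ge rs$. This proves Proposition 5.1. ∎

*Proof of Theorem 2.3.* Fix $p$, taking $p=1$ for part 2, and write $\sigma=\sigma_p$. We first find $\beta_0,s_0\ge1$ with
$$\beta_0s_0\le T,\qquad\beta_0\,\mathrm e^{s_0-1}\le M,\qquad\beta_0^\alpha s_0\ge B_p/2. \tag{5.6}$$

If $T\le1+\ln M$, take $\beta_0=1$ and $s_0=T$. Otherwise $\tau\ge1+\ln M\ge\sigma$, and we take
$$s_0=\sigma,\qquad\beta_0=\min\big(\tau/\sigma,\ M\mathrm e^{1-\sigma}\big)\ge1.$$
Only the last condition of (5.6) needs checking. If $\sigma=\sigma_1$, then $M\mathrm e^{1-\sigma}=\tau$, so $\beta_0=\tau/\sigma$. If $\sigma>\sigma_1$, then $\alpha\sigma\le1/2$, so $(M\mathrm e^{1-\sigma})^\alpha\ge\tau^\alpha/2$. In both cases $\beta_0^\alpha s_0\ge\tau^\alpha\sigma^{1-\alpha}/2$.

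Now apply Proposition 5.1 with
$$(\beta,s)=\begin{cases}\big(\beta_0,\ s_0/(2C)\big)&\text{if }s_0\ge2C,\\[2pt] \big(\beta_0\mathrm e^{-C},\ 1\big)&\text{if }s_0<2C\text{ and }\beta_0\ge\mathrm e^C.\end{cases}$$
In either case (5.6) gives $\beta\mathrm e^{Cs}\le M$ and $C\beta s\le T$. So $G_1$ and $G_2$ belong to $\mathcal G(n,m,T)$. Also $\beta^\alpha s\ge B_p/(4C\mathrm e^C)$, so $G_1$ proves part 1 and $G_2$ proves part 2.

In the remaining case $B_p\le4C\mathrm e^C$. Every competitive ratio is at least $1$, so the triangle proves both parts. ∎
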